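# A SHORT PROOF OF THE EXTREME POINT THEOREM FOR ORDERED POLYMATROIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krüger showed that a feasible point of an Ordered Polymatroid on a chain order, with monotone submodular rank function, is a vertex if and only if it is a Greedy-Vector. We prove this by one uncrossing identity and a dimension count, with no objective function or dual program. Under the same hypotheses on the rank function, the proof applies to every finite partial order.

*Mathematics Subject Classification.* 90C27.
*Key words and phrases.* greedy algorithm, polymatroid, poset, uncrossing.

## 1. Introduction and Notations

Let $P=(E,\le)$ be a finite partially ordered set. An *ideal* is a downward closed subset of $E$. For $X\subseteq E$, let $I(X)$ be the ideal generated by $X$ and $X^+$ the set of maximal elements of $X$. Thus $I(X)^+=X^+$, and $A=I(A^+)$ for every ideal $A$. We write $v_X\in\mathbb R^E$ for the incidence vector of $X^+$, and
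$$x^+(X):=\sum_{e\in X^+}x_e=\langle x,v_X\rangle \qquad (x\in\mathbb R^E).$$

Throughout, $f$ is a *monotone rank function*. This means a real function on the ideals with $f(\emptyset)=0$ such that, for all ideals $A$ and $B$,
$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B)\qquad\text{and}\qquad A^+\subseteq B^+\implies f(A)\le f(B).$$
The condition $f(\emptyset)=0$ is only a normalization. A negative value leaves no feasible vector below, and a positive value can be replaced by $0$ without affecting anything else. The *Extended Ordered Polymatroid* and the *Ordered Polymatroid* of $f$ are
$$\mathbb P(f):=\{x\in\mathbb R^E: x^+(A)\le f(A)\text{ for all ideals }A\},\qquad \mathbb P_+(f):=\mathbb P(f)\cap\mathbb R^E_+ .$$
The trivial order gives the polymatroids of Edmonds [2].

Faigle and Kern [3] gave a primal-dual greedy algorithm for linear programs over $\mathbb P(f)$ on rooted forests, the orders in which no element has two upper neighbours. Krüger [8] characterized the vertices of $\mathbb P_+(f)$ as Greedy-Vectors. His proof is written for chain orders (disjoint unions of chains), and he notes that it extends to rooted forests. It constructs a dual solution from reduced weights, uses the feasibility of Greedy-Vectors, and compares the two objective values through an identity between recursively defined matrices.

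The primal-dual method was later carried to arbitrary posets by Faigle and Kern [4] and Krüger [9], and to convex geometries by Kashiwabara and Okamoto [7]. A second route reduces $\mathbb P(f)$ to classical polyhedra. Fujishige [5] uses submodular flows, and Ando [1] uses Möbius inversion on a rooted forest to reach an ordinary submodular polyhedron. This route still needs the classical theory, as well as a further argument for the constraints $x\ge0$.

Our proof needs no duality, no feasibility lemma and no result on ordinary polymatroids. Given a vertex with $k$ nonzero coordinates, we descend through tight ideals. Each step lowers a certain dimension by at most one and discards at least one element of the support. Hence there are exactly $k$ steps, and they spell out the greedy order. The only outside fact used is that a point of a polyhedron is a vertex if and only if the normals of its active constraints span the whole space [11, Chapter 8].

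The ingredients are not new. Uncrossing tight sets goes back to Edmonds [2], and bounding their rank by the length of a chain is a standard technique; see [6, Section 3.3] and [10, Chapter 5]. The ideal $C$ in Lemma 1 corresponds to the modified meet of antichains behind Krüger's b-submodular functions [9]. In view of [4, 9], we also claim no priority for admitting arbitrary posets. The contribution is the short proof, which treats all supports and all orders at once.

## 2. Greedy-Vectors and Their Feasibility

Let $\pi=(p_1,\dots,p_k)$ be a linear extension of the suborder on a subset $E'\subseteq E$, possibly empty. Put $A_i:=I(\{p_1,\dots,p_i\})$ for $0\le i\le k$. The *Greedy-Vector* of $\pi$ is computed by

**PRIMAL GREEDY:**
$$
\begin{aligned}
x_{p_i}&:=f(A_i)-x^+\big(\{p_1,\dots,p_{i-1}\}\setminus I(p_i)\big) &&(i=1,\dots,k),\\
x_e&:=0 &&(e\in E\setminus E').
\end{aligned}
$$
This is the procedure of [8], where $f(\{p_1,\dots,p_i\})$ is to be read as the value of $f$ on the generated ideal. The set $A_i^+$ consists of $p_i$ and the maximal elements of $\{p_1,\dots,p_{i-1}\}\setminus I(p_i)$. So the Greedy-Vector is the unique solution of the triangular system
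$$x^+(A_i)=f(A_i)\quad(i=1,\dots,k),\qquad x_e=0\quad(e\in E\setminus E').\tag{1}$$

For a given $x\in\mathbb R^E$, let $s(A):=f(A)-x^+(A)$ denote the *slack* of an ideal $A$. We call $A$ *tight* if $s(A)=0$.

**Lemma 1.** *Let $x\in\mathbb R^E$, and let $A$ and $B$ be ideals.*

(a) *There is an ideal $C\subseteq A\cap B$ with*
$$v_A+v_B=v_{A\cup B}+v_C\qquad\text{and}\qquad s(A)+s(B)\ge s(A\cup B)+s(C).\tag{2}$$
*In particular, $(A\cup B)^+$ and $C^+$ are contained in $A^+\cup B^+$.*

(b) *If $x$ vanishes outside $S\subseteq E$, then $A_S:=I(A^+\cap S)$ satisfies $A_S^+=A^+\cap S$ and $s(A_S)\le s(A)$.*

*Proof.* (a) Let $X:=(A^+\cup B^+)\cap A\cap B$ and $C:=I(X)$. The elements of $X$ are maximal in $A\cap B$, so $C^+=X\subseteq(A\cap B)^+$.

We check the identity at each $e\in A\cup B$. If $e\in A\cap B$, then $e$ lies in $X$ exactly when it lies in at least one of $A^+$, $B^+$, and in $(A\cup B)^+$ exactly when it lies in both. If $e\in A\setminus B$, then nothing above $e$ belongs to $B$. So $e$ lies in $(A\cup B)^+$ exactly when it lies in $A^+$, and it lies in neither $B^+$ nor $X$. The case $e\in B\setminus A$ is symmetric.

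Monotonicity gives $f(C)\le f(A\cap B)$, whence $f(A)+f(B)\ge f(A\cup B)+f(C)$. Subtracting the inner product of the identity with $x$ yields the inequality in (2).

(b) The set $A^+\cap S$ is an antichain, so it equals $A_S^+$. Hence $x^+(A_S)=x^+(A)$, and $f(A_S)\le f(A)$ by monotonicity. ◇

The next lemma is **not used** in the proof of Theorem 1. It shows that the feasibility assumed there holds for every Greedy-Vector (compare [3] and [8, Section 2]).

**Lemma 2.** *Every Greedy-Vector $x$ lies in $\mathbb P_+(f)$.*

*Proof.* We show $s(A)\ge0$ for all ideals $A$. By Lemma 1(b) we may assume $A^+\subseteq E'$, and we use induction on $|A|$ among such ideals. For $A\ne\emptyset$, let $p_i$ be the last element of $A^+$ in $\pi$. Then $A\cup A_{i-1}=A_i$ and $p_i\notin A_{i-1}$. Lemma 1(a) with $B=A_{i-1}$ gives an ideal $C\subsetneq A$ with $C^+\subseteq E'$. Since $A_{i-1}$ and $A_i$ are tight, $s(A)\ge s(C)\ge 0$.

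Finally, for $D:=I(A_i^+\setminus\{p_i\})$, monotonicity gives $x_{p_i}=f(A_i)-x^+(D)\ge s(D)\ge0$. ◇

## 3. Main Result

**Theorem 1.** *Let $P=(E,\le)$ be a finite partially ordered set and $f$ a monotone rank function. A vector $x\in\mathbb P_+(f)$ is a vertex if and only if it is the Greedy-Vector of a linear extension of some suborder $(E',\le)$.*

*Proof.* A feasible Greedy-Vector is the unique solution of the active constraints (1), so it is a vertex.

Conversely, let $x$ be a vertex. Put $S:=\{e: x_e>0\}$ and $k:=|S|$, and let $\mathcal T$ be the family of tight ideals $A$ with $A^+\subseteq S$. Note that $\emptyset\in\mathcal T$. All slacks are nonnegative, so Lemma 1 has two consequences.

- If $A,B\in\mathcal T$, then the ideals $A\cup B$ and $C$ in (2) belong to $\mathcal T$.
- The vectors $v_A$ with $A\in\mathcal T$ span $\mathbb R^S$. Indeed, since $x$ is a vertex, the restrictions to $S$ of the vectors $v_A$ with $A$ tight span $\mathbb R^S$. Each such restriction is $v_{A_S}$, and $A_S\in\mathcal T$.

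For $A\in\mathcal T$ put
$$V(A):=\operatorname{span}\{v_D: D\in\mathcal T,\ D\subseteq A\}.$$
Start at the union of all members of $\mathcal T$, which belongs to $\mathcal T$. Repeatedly pass from the current ideal $A$ to a maximal member $B$ of $\mathcal T$ properly contained in $A$, until $\emptyset$ is reached. Along the way $\dim V$ falls from $k$ to $0$.

*Each step lowers $\dim V$ by at most one.* Let $D\in\mathcal T$ with $D\subseteq A$ and $D\not\subseteq B$. Then $D\cup B=A$ by the maximality of $B$. So (2) gives $v_D=v_A+v_C-v_B$ with $C\in\mathcal T$ and $C\subseteq B$. Hence $V(A)=V(B)+\mathbb R\,v_A$.

*Each step discards at least one element of $S$.* The ideal $A$ is generated by $A^+\subseteq S$, so $B$ cannot contain all of $A^+$.

There are therefore exactly $k$ steps, and each discards exactly one element of $S$. Write the resulting chain as $\emptyset=A_0\subset A_1\subset\dots\subset A_k$, and number $S$ so that $A_i\cap S=\{p_1,\dots,p_i\}$. Since the $A_i$ are ideals, $(p_1,\dots,p_k)$ is a linear extension of $(S,\le)$. Since $A_i^+\subseteq S$, we have $A_i=I(\{p_1,\dots,p_i\})$. All $A_i$ are tight, so $x$ solves (1) with $E'=S$. ◇

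**Remark.** The same proof, with $S:=E$ and $\mathcal T$ the family of all tight ideals, shows that a point of $\mathbb P(f)$ is a vertex if and only if it is a Greedy-Vector with $E'=E$. Monotonicity then enters only through $f(C)\le f(A\cap B)$. On a rooted forest it can be dropped from this statement about $\mathbb P(f)$. There an element that is maximal in $A\cap B$ is maximal in $A$ or in $B$, so $C=A\cap B$.

PRIMAL GREEDY only adds and subtracts values of $f$. Together with Lemma 2 and Theorem 1, this gives the following.

**Corollary 1.** *For a monotone rank function $f$ on a finite partially ordered set, the vertices of $\mathbb P_+(f)$ are precisely the Greedy-Vectors. They are integral whenever $f$ is integer-valued.*
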